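# When Must a Semiparametric Contextual Bandit Randomize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual multi-armed bandit (MAB) algorithms protect themselves against an unknown baseline reward by choosing arms at random. Some randomization is known to be necessary when the baseline is arbitrary. This paper determines how much is necessary, for every bounded class of baselines that is closed under shrinking. If the class has sequential fat-shattering exponent $p$ and the learner may toss $T^\kappa$ coins in $T$ rounds, the minimax regret has exponent $\max\{1/2,\min\{1-\kappa/2,\,1-1/p\}\}$. Square-root regret therefore requires either no coins or $T^{1-o(1)}$ of them. A deterministic algorithm can have sublinear regret if and only if the class is online learnable. For unrestricted baselines, $d$ features and $B$ coins, the minimax regret is $\min\{T,\,d\sqrt T+dT/\sqrt B\}$ up to logarithmic factors. For baselines in the unit ball of any bounded kernel, a deterministic polynomial-time algorithm attains the optimal rate $\tilde O(d\sqrt T)$ without estimating the baseline.

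**Keywords:** Contextual multi-armed bandit · Semiparametric model · Randomization · Online learning

## 1 Introduction

In a contextual MAB problem, a learner repeatedly sees feature vectors for several actions, takes one action, and observes its reward. In news recommendation and mobile health, much of the reward is unrelated to the action. A reader may be in a hurry, and a patient may be having a good week. The semiparametric model of Greenewald et al. (2017), Krishnamurthy et al. (2018) and Kim and Paik (2019) accounts for this by adding an action-independent baseline $\nu(t)$ to a linear effect.

The algorithms in these papers all randomize. Kim and Paik (2019, Section 3.1) give the reason, which also appears in Krishnamurthy et al. (2018). If the next action can be foreseen, the baseline can cancel its effect, and the learner observes only noise. This argument concerns a learner with no randomness and a baseline rich enough to imitate that learner. At the other extreme the baseline is zero, and a deterministic algorithm is optimal.

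The cases in between matter. A clinic or a public agency may be allowed to depart from its announced rule only occasionally. It may also know something about the baseline, for instance that it is a smooth or monotone function of recorded covariates. Whether such knowledge can replace random assignment is a sequential version of the old dispute between balanced and randomized designs (Fisher, 1935; Student, 1938).

We settle this question at the level of regret exponents. For a baseline class with sequential fat-shattering exponent $p$ and a learner with $T^\kappa$ coins, the exponent is

$$\max\Big\{\frac12,\ \min\Big\{1-\frac\kappa2,\ 1-\frac1p\Big\}\Big\}.\tag{1}$$

The first term in the minimum comes from randomizing and ignoring the class. The second comes from balancing and using no coins. No combination of the two improves on the better one.

Our contributions are as follows.

- We prove (1) for every bounded class closed under shrinking. We also prove that deterministic algorithms can have sublinear regret exactly when the class is online learnable (Theorem 6.1).
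- We give one algorithm, with interchangeable rules for choosing between two arms, that attains these rates. For kernel classes it is deterministic and runs in polynomial time, and its regret does not depend on the spectrum of the kernel (Theorem 4.1).
- For unrestricted baselines and Hölder classes, we find the joint dependence on dimension, horizon and number of coins, up to logarithms (Table 1).
- Assuming one-way functions, we show that the deterministic rates cannot always be attained in polynomial time (Proposition 5.3).

## 2 Preliminaries

Throughout, $T\ge2$, and $c,C$ are positive universal constants that may change between occurrences. The notation $\tilde O$ hides powers of $\log T$. We write $\|x\|_A=\sqrt{x^\top Ax}$, and use the conventions $1/0=\infty$ and $1/\infty=0$. We assume the usual measurability conditions.

At time $t$ there are finitely many arms $i=1,\dots,N$, with features $b_i(t)\in\mathbb R^d$. The learner pulls arm $a(t)$. In the linear model, the mean reward of arm $i$ is $b_i(t)^\top\mu$ for an unknown $\mu$, and the regret is

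$$R(T)=\sum_{t=1}^T\Big(\max_i b_i(t)^\top\mu-b_{a(t)}(t)^\top\mu\Big).$$

With no restriction on $N$, the optimal rate is $d\sqrt T$ up to logarithms. Deterministic upper confidence bound algorithms attain it (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

We measure the size of a class $\mathcal G$ of functions $f:\mathcal Z\to[-1,1]$ as in Rakhlin et al. (2015). A *tree of depth $n$* attaches a label to every sign string of length less than $n$. At step $i$, a path $\epsilon\in\{\pm1\}^n$ visits the node $(\epsilon_1,\dots,\epsilon_{i-1})$.

A tree with labels $(z,u)\in\mathcal Z\times\mathbb R$ is *$\gamma$-shattered* if every path $\epsilon$ has an $f\in\mathcal G$ with

$$\epsilon_i\big(f(z_i)-u_i\big)\ge\gamma\qquad\text{for all } i,$$

where $(z_i,u_i)$ is the label visited at step $i$. The *sequential fat-shattering dimension* $\operatorname{fat}(\gamma)$ is the supremum of the depths of such trees. Define

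$$K_T=\sup_{0<\gamma\le1}\gamma\sqrt{\min\{T,\operatorname{fat}(\gamma)\}},\qquad p=\limsup_{\gamma\to0}\frac{\log(1+\operatorname{fat}(\gamma))}{\log(1/\gamma)}\in[0,\infty].$$

Rakhlin et al. (2015) show that $\mathcal G$ is online learnable under absolute loss if and only if $\operatorname{fat}(\gamma)<\infty$ for all $\gamma>0$. We use this fact only to interpret our results.

A *predictor* maps each finite sequence $(z_1,\dots,z_t)$ to $[-1,1]$. A finite set of predictors is a *$\gamma$-cover for horizon $n$* if, for every $f\in\mathcal G$ and every $z_1,\dots,z_n$, some member $e$ satisfies $|e(z_1,\dots,z_t)-f(z_t)|\le\gamma$ for all $t\le n$.

## 3 Semiparametric contextual MAB with limited randomization

### 3.1 Reward model and randomization budget

Before acting, the learner sees the features and a covariate $z_t\in\mathcal Z$. The reward is

$$r(t)=\nu(t)+b_{a(t)}(t)^\top\mu+\eta(t),\qquad \nu(t)=f(z_t),\quad f\in\mathcal G.\tag{2}$$

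The class $\mathcal G$ is known, while $f$ and $\mu$ are fixed and unknown. We assume $\|b_i(t)\|_2\le1$ and $\|\mu\|_2\le1$. Given everything that precedes it, including $a(t)$, the error $\eta(t)$ is centered and 1-sub-Gaussian. The baseline cancels from differences between arms, so $R(T)$ is defined as before.

The environment knows the algorithm, $f$ and $\mu$. It may choose the covariates, features and error distributions using the past and its own private randomness. It does not see the learner's coins. The model of Kim and Paik (2019) is obtained by letting $z_t$ record the history and current features, and letting $\mathcal G$ contain all functions bounded by one.

We assume that $\mathcal G$ is nonempty and *closed under shrinking*: $\alpha f\in\mathcal G$ whenever $f\in\mathcal G$ and $0\le\alpha\le1$. Every convex class containing zero qualifies. Remark D.1 removes this assumption from our characterization of deterministic algorithms.

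Let $\mathcal F_{t-1}$ consist of all past covariates, features, arms and rewards, together with the current covariate and features. An algorithm specifies the probabilities $\pi_i(t)=\mathbb P(a(t)=i\mid\mathcal F_{t-1})$. Let $\hat a(t)$ be its most probable arm, with ties broken by index. The algorithm has *budget $B$* if, however its inputs are generated,

$$\mathbb E\,\#\{t\le T:\ a(t)\ne\hat a(t)\}\le B.\tag{3}$$

Budget zero means that the algorithm is deterministic.

Condition (3) follows from the other natural limits on randomization. It holds if $\pi(t)$ is nondegenerate in at most $B$ rounds. It also holds if all randomness comes from a discrete seed $\omega$ with at most $B$ bits of Shannon entropy. To see this, note that $\prod_t\pi_{a(t)}(t)$ is the total probability of the seeds consistent with the observed arms, so it is at least $\mathbb P(\omega)$. Each round counted in (3) contributes a factor of at most $1/2$. There are therefore at most $\log_2(1/\mathbb P(\omega))$ such rounds.

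Let $\mathcal R(T,B)$ be the infimum, over algorithms with budget $B$, of the worst-case expected regret under (2). Our lower bounds assume only (3), and our algorithms toss at most $B$ fair coins. The results thus hold under each of these ways of counting.

### 3.2 Related work

Greenewald et al. (2017) remove the baseline by centering the action. Krishnamurthy et al. (2018) center the features and obtain regret $\tilde O(d\sqrt T)$. Kim and Paik (2019) give a Thompson sampling method with regret $\tilde O(d^{3/2}\sqrt T)$. For fixed features, Kim et al. (2025) obtain $\tilde O(\sqrt{dT\log N})$, and Kim (2026) studies best arm identification. None of these papers limits the amount of randomization.

Kirschner and Krause (2021) reduce confounded rewards to dueling feedback by tossing a coin between two arms. We use their reduction, together with the leader-and-challenger selection familiar from dueling bandits (Zoghi et al., 2014). We skip uninformative rounds as in selective sampling (Cesa-Bianchi et al., 2009). Our randomized upper bound combines these known ingredients. The deterministic regret bounds and the matching lower bounds are the new parts.

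Balance and randomization have been compared for estimating treatment effects by Kasy (2016), Kallus (2018), Arbour et al. (2022) and Harshaw et al. (2024). Blackwell and Hodges (1957) study the bias caused by guessing assignments, and Neyman and Okada (2000) study entropy limits in repeated games. Choosing signs to control a potential goes back to Spencer (1977) and Raghavan (1988), and our kernel rule is related to defensive forecasting (Vovk et al., 2005). Alon et al. (2021) connect online discrepancy with the Littlestone dimension.

A discrepancy lower bound does not by itself give a regret lower bound, because the learner could estimate the baseline or reweight its data. Our lower bounds construct environments that no analysis of the data can reliably tell apart.

## 4 Proposed method

### 4.1 Proposed algorithm

The algorithm reduces each round to a choice between two arms and passes that choice to a *sign rule*.

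> **Algorithm 1.** Inputs: $\lambda\ge1$, $\beta>0$, $\zeta\ge0$ and a sign rule. Set $V=\lambda I_d$ and $y=0$.
>
> For $t=1,\dots,T$:
>
> 1. Compute $\hat\mu=V^{-1}y$ and a leader $\ell\in\arg\max_i b_i(t)^\top\hat\mu$.
> 2. Choose a challenger $k\in\arg\max_i\big\{(b_i(t)-b_\ell(t))^\top\hat\mu+\beta\|b_i(t)-b_\ell(t)\|_{V^{-1}}\big\}$.
> 3. Put $x_t=(b_k(t)-b_\ell(t))/2$, $m_t=(b_k(t)+b_\ell(t))/2$ and $w_t=\|x_t\|_{V^{-1}}$.
> 4. If $w_t\le\zeta$, pull $\ell$ and make no update.
> 5. Otherwise the round is *active*. Obtain $s_t\in\{\pm1\}$ from the sign rule. Pull $k$ if $s_t=1$ and $\ell$ if $s_t=-1$. Update $V\leftarrow V+x_tx_t^\top$ and $y\leftarrow y+s_tx_tr(t)$.

Let $V(t)$ and $\hat\mu(t)$ be the values at the start of round $t$. Sums over $\tau$ in the analysis of Algorithm 1 run over active rounds. For $\delta\in(0,1)$, put

$$\Lambda=d\log(1+T/\lambda)+2\log(2/\delta).$$

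We consider three sign rules.

**Coin rule.** Toss a fair coin.

**Kernel rule.** Suppose $\mathcal G$ lies in the unit ball of a reproducing kernel Hilbert space whose kernel satisfies $\mathsf k(z,z)\le1$. Choose $s_t$ so that

$$s_t\sum_{\tau<t}s_\tau\big(\mathsf k(z_\tau,z_t)+m_\tau^\top m_t\big)\,x_\tau^\top V(t)^{-1}x_t\le0.\tag{4}$$

Round $t$ then takes $O(Nd^2+td)$ arithmetic operations and at most $t$ kernel evaluations.

**Cover rule.** Fix $J\ge0$. Let $\mathcal C_0=\{0\}$, and for $1\le j\le J$ let $\mathcal C_j$ be a smallest $2^{-j}$-cover for horizon $T$. Form lists $\mathcal H_0,\dots,\mathcal H_J$ of sequences with values in $[-1,1]$:

- $\mathcal H_0$ contains $h_t=m_t^\top u$ for each $u$ in a $T^{-1/2}$-net of the unit ball, of size at most $(1+2\sqrt T)^d$.
- For $j\ge1$ and each $(e,e')\in\mathcal C_j\times\mathcal C_{j-1}$, the list $\mathcal H_j$ contains $h_t=2^j(e-e')(z_1,\dots,z_t)/3$, clipped to $[-1,1]$.

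Every $h_t$ is known before $s_t$ is chosen. With $S_h=\sum_\tau s_\tau h_\tau x_\tau$, choose the sign that gives the smaller updated value of

$$\Phi=\frac1{J+1}\sum_{j=0}^J\frac1{|\mathcal H_j|}\sum_{h\in\mathcal H_j}\frac{\exp\big(\tfrac12\|S_h\|_{V^{-1}}^2\big)}{\sqrt{\det(V/\lambda)}}.\tag{5}$$

Ties are broken in a fixed way, so the last two rules are deterministic.

**Theorem 4.1.** *Let $\lambda=1$, and choose $\beta,\zeta,J$ as in Appendix C. Each of the following bounds holds with probability at least $1-\delta$.*

*(i) The coin rule uses at most $B$ tosses. For every baseline with $|\nu(t)|\le1$ that is determined before the toss,*
$$R(T)\le23\Lambda\sqrt T+12\Lambda T/\sqrt B.$$

*(ii) Under its assumption on $\mathcal G$, the kernel rule gives $R(T)\le23\Lambda\sqrt T$.*

*(iii) For every $\mathcal G$, the cover rule gives*
$$R(T)\le C\big(\Lambda\sqrt T+\sqrt{\Lambda T}\,K_T\log^{3/2}T\big).$$

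The main step is to control the *imbalance*

$$I(t)=\Big\|\sum_{\tau<t}s_\tau\big(\nu(\tau)+m_\tau^\top\mu\big)x_\tau\Big\|_{V(t)^{-1}}.$$

**Theorem 4.2.** *Under the coin rule, $\max_tI(t)\le2\sqrt\Lambda$ with probability at least $1-\delta/2$. Under the kernel rule, the same bound always holds. Under the cover rule, we always have*

$$\max_tI(t)\le I_J:=1+2^{-J}\sqrt T+\sum_{j=0}^J3\cdot2^{-j}\sqrt{\Lambda+2\log\big((J+1)|\mathcal H_j|\big)}.$$

### 4.2 A sketch of proof

In an active round the pulled feature is $m_t+s_tx_t$. Hence

$$V(t)\big(\hat\mu(t)-\mu\big)=\sum_{\tau<t}s_\tau\big(\nu(\tau)+m_\tau^\top\mu\big)x_\tau+\sum_{\tau<t}s_\tau\eta(\tau)x_\tau-\lambda\mu.\tag{6}$$

The last two terms are handled as in linear bandits. The baseline enters only through the first, whose norm is $I(t)$.

Fair coins make this term small for the true baseline. A deterministic rule must make it small for every baseline in the class. Each summand of (5) would be a supermartingale under fair coins, by the method of mixtures (de la Peña et al., 2004). One of the two signs therefore keeps $\Phi$ from increasing. This controls all the sequences $h$ at once, and chaining extends the control to $\mathcal G$. Complete proofs are in Appendices B and C.

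## 5 Lower bounds

The first lower bound applies to every class.

**Theorem 5.1.** *For every $B\ge0$ and $\gamma\in[T^{-1/2},1]$,*

$$\mathcal R(T,B)\ge c\,\min\Big\{\gamma,\frac1{\sqrt B}\Big\}\,\min\Big\{T,\frac{\operatorname{fat}(\gamma)}{\log^2T}\Big\}.$$

*This holds already with $d=1$, $N=2$ and standard Gaussian errors.*

The cancellation argument from the introduction does not apply directly. The function $f$ must be fixed before the noise and the coins are drawn. Moreover, shattering gives only inequalities, whereas cancellation requires nearly exact values. We first extract a tree on which values can be prescribed accurately. The environment then follows a hidden path in this tree and skips each node at which the learner's likely action would be informative.

The next bound gives the dependence on $d$. Say that $\mathcal G$ *interpolates at level $\gamma$* if there are $2T$ points on which it realizes every vector in $\{\pm\gamma\}^{2T}$.

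**Theorem 5.2.** *Let the features be the fixed set $\{\pm d^{-1/2}\}^d$.*

*(i) For every $\mathcal G$ and $B$, we have $\mathcal R(T,B)\ge c\min\{T,d\sqrt T\}$.*

*(ii) If $\mathcal G$ interpolates at level $\gamma$, then*

$$\mathcal R(T,B)\ge c\,T\min\Big\{1,\ \frac d{\sqrt B},\ \gamma\sqrt{\frac d{\log T}}\Big\}.$$

*The bound in (ii) also holds without covariates when $\nu(t)$ may be any $\mathcal F_{t-1}$-measurable variable bounded by $\gamma\le1$.*

Part (i) is the classical linear bandit lower bound, which our proof gives as a special case. The factor $\sqrt d$ multiplying $\gamma$ parallels the amplification of misspecification in linear bandits (Lattimore et al., 2020).

The cover rule can take exponential time. Under a standard assumption, it has no general polynomial-time replacement.

**Proposition 5.3.** *Suppose one-way functions exist. Then there are classes $\mathcal G_n$ with $K_T\le C\sqrt n$ and the following property. For $d=1$, $N=2$ and any polynomial horizon $T=T(n)$, every deterministic algorithm running in time polynomial in $n$ has worst-case expected regret at least $T/5$ for all large $n$.*

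## 6 The minimax regret

Combining the upper and lower bounds gives the main result.

**Theorem 6.1.** *Fix $d\ge1$ and a class $\mathcal G$.*

*(i) For every $\kappa\in[0,1]$,*

$$\limsup_{T\to\infty}\frac{\log\mathcal R(T,T^\kappa)}{\log T}=\max\Big\{\frac12,\ \min\Big\{1-\frac\kappa2,\ 1-\frac1p\Big\}\Big\}.$$

*Deterministic algorithms have the same exponent as $\kappa=0$.*

*(ii) $\mathcal R(T,0)=o(T)$ if and only if $\operatorname{fat}(\gamma)<\infty$ for all $\gamma>0$.*

*(iii) For every $T$,*

$$c\Big(1+\frac{K_T}{\log^2T}\Big)\le\max_{2\le n\le T}\frac{\mathcal R(n,0)}{\sqrt n}\le C\big(d\log T+\sqrt d\,K_T\log^2T\big).$$

If $p\le2$, exponent $1/2$ is attainable with no coins. If $p>2$, it is unattainable with $T^\kappa$ coins for any $\kappa<1$. No class has an intermediate requirement.

**Table 1.** Minimax regret up to logarithmic factors. Each entry is capped at $T$.

| Baseline class | $\mathcal R(T,B)$ |
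|---|---|
| Arbitrary, bounded by $1$ | $d\sqrt T+dT/\sqrt B$ |
| Arbitrary, bounded by $U\le1$ | $d\sqrt T+\min\{dT/\sqrt B,\ \sqrt d\,UT\}$ |
| Unit Hölder ball of order $\alpha$ on $[0,1]^q$ | $d\sqrt T+\min\{dT/\sqrt B,\ \sqrt d\,T^{1-\alpha/q}\}$ |
| Unit ball of a kernel bounded by $1$ | $d\sqrt T$ |
| Nondecreasing functions $[0,1]\to[-1,1]$, fixed $d$ | $\sqrt T+T/\sqrt B$ |

The upper bounds in the table come from Theorem 4.1, and the first four lower bounds come from Theorem 5.2. The required facts about the classes are as follows.

- On an infinite domain, the functions bounded by $U$ have $K_T=U\sqrt T$ and interpolate at level $U$.
- A Hölder ball has sup-norm entropy $O(\gamma^{-q/\alpha})$ (Kolmogorov and Tikhomirov, 1959). Lemma A.3(ii) then gives $K_T=O(1+T^{1/2-\alpha/q})$. Disjoint bump functions interpolate at a level of order $T^{-\alpha/q}$. The constants depend on $\alpha$ and $q$.
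- By bisection, the step functions $\operatorname{sign}(z-u)$ have $\operatorname{fat}(1)=\infty$. Theorem 5.1 gives the last lower bound.

Thus a monotone function of one covariate demands as much randomization, in its dependence on $T$, as an arbitrary baseline. An infinite-dimensional kernel class demands none.

## 7 Concluding remarks

The need for randomization in semiparametric bandits is governed by the sequential complexity of the baseline class. Balancing can replace coins entirely when $p\le2$. For larger $p$, the optimal exponent is attained by using only the better of the two methods.

Some gaps remain. We have not optimized logarithmic factors. For classes whose dimension grows irregularly, our bounds need not match at each individual horizon, which is why Theorem 6.1 uses a limit superior and a maximum over horizons. The dependence on $d$ is shown to be sharp for the first four rows of Table 1, but not for every class. Finally, the lower bounds use the adaptivity that the model grants the environment, and they do not describe oblivious environments.

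# Appendix

## A Preliminaries

**Lemma A.1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $X_t\in\mathbb R^d$ be predictable, and let $\xi_t$ be adapted, conditionally centered and conditionally $\sigma$-sub-Gaussian. Put $W_t=\lambda I_d+\sum_{i\le t}X_iX_i^\top$. With probability at least $1-\delta$, for all $t$,*

$$\Big\|\sum_{i\le t}\xi_iX_i\Big\|_{W_t^{-1}}^2\le\sigma^2\big\{\log\det(W_t/\lambda)+2\log(1/\delta)\big\}.$$

For $\rho>0$, let $[f]_\rho$ be $f$ rounded toward zero to a multiple of $\rho$. It takes at most $2/\rho+1$ values.

A *$(\gamma,\rho)$-exact tree* has labels $(z,v_-,v_+)$ with $v_+-v_-\ge\gamma$. For every path $\epsilon$, some $f\in\mathcal G$ must satisfy $[f]_\rho(z)=v_{\epsilon_i}$ at the $i$-th visited node, for all $i$. Let $D(\gamma,\rho)$ be the supremum of the depths of these trees.

Similar dimensions appear in Jung et al. (2020) and Jia et al. (2025). The next lemma uses the expert construction of Ben-David et al. (2009).

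**Lemma A.2.** *If $D=D(\gamma,\rho)<\infty$, there is a $(\gamma+\rho)$-cover for horizon $n$ of size at most $\{1+n(2/\rho+1)\}^D$.*

*Proof.* For $W\subseteq\mathcal G$, define $D(W)$ in the same way, with $D(\emptyset)=-1$. Put $W_{z,v}=\{f\in W:[f]_\rho(z)=v\}$.

For nonempty $W$, any two values $v$ with $D(W_{z,v})=D(W)$ differ by less than $\gamma$. Otherwise their trees could be joined under a new root, giving a deeper tree for $W$. Let $v(W,z)$ be one such value, or zero if there is none or $W$ is empty.

Index predictors by lists of at most $D$ corrections $(t,v)$ at distinct times. A predictor starts with $W=\mathcal G$. At a correction time it outputs $v$ and replaces $W$ by $W_{z_t,v}$. At other times it outputs $v(W,z_t)$.

Given $f$ and $z_1,\dots,z_n$, make the correction $(t,[f]_\rho(z_t))$ whenever this value is at distance at least $\gamma$ from $v(W,z_t)$. Each correction keeps $f$ in $W$ and strictly decreases $D(W)$, so at most $D$ corrections occur. The resulting predictor stays within $\gamma+\rho$ of $f$. Counting the lists gives the size bound. ∎

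**Lemma A.3.**

*(i) If $0<\gamma\le1$ and $\operatorname{fat}(\gamma/5)<\infty$, there is a $\gamma$-cover for horizon $T$ whose log size is at most $\operatorname{fat}(\gamma/5)\log(1+11T/\gamma)$.*

*(ii) If $\operatorname{fat}(\gamma)\ge n$, every cover for horizon $n$ with radius less than $\gamma$ has at least $2^n$ members.*

*Proof.* A $(4\gamma/5,\gamma/5)$-exact tree is $\gamma/5$-shattered about the midpoints $(v_-+v_+)/2$. Lemma A.2 now gives (i).

For (ii), take a path $\epsilon$ of a shattered tree and a predictor $e$ that approximates its function along that path. Then $\epsilon_i=\operatorname{sign}(e(z_1,\dots,z_i)-u_i)$ for all $i$. The predictor thus determines the path inductively, so distinct paths need distinct predictors. ∎

The following coloring lemma is standard; see Alon et al. (2019).

**Lemma A.4.** *If the nodes of an exact tree of depth $D$ receive $L$ colors, then nodes of a single color form an exact tree of depth at least $D/L$.*

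*Proof.* In an embedded tree, the left and right children of a node lie in its original left and right subtrees. Every embedded tree is exact, since its paths extend to paths of the original tree.

Let $n_j$ be the largest depth of an embedded tree of color $j$. We show by induction that $\sum_jn_j\ge D$. Suppose the root has color $j$, and choose the child subtree with the smaller value of $n_j$. Passing from that subtree to the whole tree increases $n_j$ by at least one and decreases no other count. ∎

## B Proof of Theorem 4.2

An active round multiplies $\det V$ by $1+w_t^2$. Since $\|x_t\|_2\le1$,

$$\sum_\tau\log(1+w_\tau^2)=\log\det\big(V(T+1)/\lambda\big)\le d\log(1+T/\lambda)\le\Lambda.\tag{7}$$

Write $g_t=\nu(t)+m_t^\top\mu$, so that $|g_t|\le2$.

### B.1 Coin rule

The quantities $g_t$ and $x_t$, and whether the round is active, are determined before the toss. Thus $s_tg_t$ is conditionally centered and 2-sub-Gaussian. Apply Lemma A.1 with confidence parameter $\delta/2$.

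### B.2 Kernel rule

Let $\mathbb H$ be the Hilbert space, and put $\psi_t=(\mathsf k(z_t,\cdot),m_t)\in\mathbb H\oplus\mathbb R^d$. Then $\|\psi_t\|^2\le2$ and $g_t=\langle(f,\mu),\psi_t\rangle$, where $\|(f,\mu)\|^2\le2$. Using the Hilbert–Schmidt norm, define

$$Q(t)=\Big\|V(t)^{-1/2}\sum_{\tau<t}s_\tau\,x_\tau\otimes\psi_\tau\Big\|_{\mathrm{HS}}^2.$$

Then $I(t)^2\le2Q(t)$.

In an active round, expand $Q(t+1)$ into the square of the old sum, a cross term, and the square of the new summand.

- The first is at most $Q(t)$, because $V(t+1)\succeq V(t)$.
- Since $V(t+1)^{-1}x_t=V(t)^{-1}x_t/(1+w_t^2)$, the cross term is a positive multiple of the left side of (4). It is therefore nonpositive.
- The last is at most $2w_t^2/(1+w_t^2)\le2\log(1+w_t^2)$.

By (7), $Q(t)\le2\Lambda$, and so $I(t)\le2\sqrt\Lambda$.

### B.3 Cover rule

For $\xi\sim\mathcal N(0,\lambda^{-1}I_d)$, Gaussian integration gives

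$$\frac{\exp(\frac12\|S_h\|_{V^{-1}}^2)}{\sqrt{\det(V/\lambda)}}=\mathbb E_\xi\prod_\tau\exp\Big(s_\tau h_\tau\,\xi^\top x_\tau-\tfrac12(\xi^\top x_\tau)^2\Big).$$

Averaged over the two values of $s_t$, the new factor is $\cosh(h_t\xi^\top x_t)\,e^{-(\xi^\top x_t)^2/2}\le1$. Hence the better sign does not increase $\Phi$. Since $\Phi$ starts at one, at all times and for every $h\in\mathcal H_j$,

$$\|S_h\|_{V^{-1}}^2\le\Lambda+2\log\big((J+1)|\mathcal H_j|\big).\tag{8}$$

This holds on every realization, so we may select $h$ after seeing the whole sequence.

Choose $e_j\in\mathcal C_j$ within $2^{-j}$ of $f$ along $z_1,\dots,z_T$, with $e_0=0$. Then $|e_j-e_{j-1}|\le3\cdot2^{-j}$ along this sequence, so the corresponding $h^j\in\mathcal H_j$ is never clipped. Choose $h^0\in\mathcal H_0$ from a net point nearest to $\mu$. We obtain

$$g_t=h_t^0+\sum_{j=1}^J3\cdot2^{-j}h_t^j+\Delta_t,\qquad|\Delta_t|\le2^{-J}+T^{-1/2}.$$

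For every $v\in\mathbb R^d$, the Cauchy–Schwarz inequality gives

$$v^\top\sum_{\tau<t}s_\tau\Delta_\tau x_\tau\le\Big(\sum_{\tau<t}\Delta_\tau^2\Big)^{1/2}\|v\|_{V(t)}.$$

The remainder therefore contributes at most $2^{-J}\sqrt T+1$ to $I(t)$. The triangle inequality and (8) finish the proof. ∎

## C Proof of Theorem 4.1

**(a) Confidence bound.** Allow any $\lambda\ge1$ for now. Let $\bar I$ be the bound from Theorem 4.2, and set $\beta=\sqrt\lambda+\sqrt\Lambda+\bar I$. Apply Lemma A.1 to the noise term of (6), with confidence parameter $\delta/2$. With probability at least $1-\delta$,

$$\|\hat\mu(t)-\mu\|_{V(t)}\le\beta\qquad\text{for all }t.$$

We work on this event.

**(b) Regret in one round.** The index in step 2 of Algorithm 1 bounds each arm's advantage over the leader. The leader's regret is therefore at most

$$2x_t^\top\hat\mu(t)+2\beta w_t\le2\beta w_t,$$

since $x_t^\top\hat\mu(t)\le0$. The challenger's regret equals the leader's minus $2x_t^\top\mu$. It is at most

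$$2x_t^\top(\hat\mu(t)-\mu)+2\beta w_t\le4\beta w_t.$$

**(c) Summation.** Since $w_t\le1$, inequality (7) gives $\sum_\tau w_\tau^2\le2\Lambda$ on every realization. Hence

$$R(T)\le2\beta\zeta T+4\beta\sqrt{2\Lambda T}.\tag{9}$$

**(d) Coin and kernel rules.** Now let $\lambda=1$. For these rules, $\beta=1+3\sqrt\Lambda\le4\sqrt\Lambda$.

For the coin rule, take $\zeta=\sqrt{2\Lambda/B}$. There are at most $2\Lambda/\zeta^2=B$ active rounds, whatever the inputs. For the kernel rule, take $\zeta=0$. Substituting in (9) proves (i) and (ii).

**(e) Cover rule.** Take $\zeta=0$. Let $J$ be the largest $j\in\{1,\dots,\lceil\log_2T\rceil\}$ with $\operatorname{fat}(2^{-j}/5)\le T$, or zero if there is none. For $1\le j\le J$, Lemma A.3(i) gives

$$2^{-j}\sqrt{\log|\mathcal H_j|}\le C\,2^{-j}\sqrt{\operatorname{fat}(2^{-j}/5)\log T}\le CK_T\sqrt{\log T}.$$

If $J<\lceil\log_2T\rceil$, then $\operatorname{fat}(2^{-J}/10)>T$, so $2^{-J}\sqrt T\le10K_T$. Otherwise $2^{-J}\sqrt T\le1$.

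Finally, $\log|\mathcal H_0|+\log(J+1)\le C\Lambda$. Thus $I_J\le C(\sqrt\Lambda+K_T\log^{3/2}T)$, and (9) proves (iii). ∎

## D Proof of Theorem 5.1

Fix an algorithm with budget $B$. We may assume $\operatorname{fat}(\gamma)\ge1$. We work with $d=1$; larger dimensions follow by padding with zeros.

**(a) A tree with nearly exact values.** Put $\rho=1/(8\sqrt T)$ and $n=\min\{\operatorname{fat}(\gamma),T^3\}$. Since $\gamma/2+\rho<\gamma$, Lemmas A.2 and A.3(ii) imply

$$D(\gamma/2,\rho)\ge\frac n{\log_2\{1+n(2/\rho+1)\}}\ge\frac{cn}{\log T}.$$

The gaps $v_+-v_-$ of such a tree lie in $[\gamma/2,2]$. Color each node by the interval $[2^{j-1}\gamma,2^j\gamma)$ containing its gap. At most $C\log T$ colors occur. Lemma A.4, followed by truncation at depth $T$, gives an exact tree of depth $m$ with

$$T\ge m\ge c\min\{T,\operatorname{fat}(\gamma)/\log^2T\},\tag{10}$$

all of whose gaps lie in $[\Gamma,2\Gamma]$ for some $\Gamma\ge\gamma/2$.

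Set

$$\theta=\min\Big\{\frac\gamma2,\frac1{16\sqrt B}\Big\},$$

and multiply all values and realizing functions by $\theta/\Gamma\le1$. The functions remain in $\mathcal G$, and every gap now lies in $[\theta,2\theta]$. Each path $\epsilon$ has a function $f_\epsilon\in\mathcal G$ such that, at its $i$-th node,

$$|f_\epsilon(z)-v_{\epsilon_i}|\le\rho.\tag{11}$$

**(b) Generating the contexts.** Call the arms $+$ and $-$. To *offer* a node $(z,v_-,v_+)$ is to run one round with covariate $z$ and features $b_\pm=v_\pm$.

The environment draws a uniform path $\epsilon$ and examines its nodes in order. At the $i$-th node, it computes the arm that the algorithm would most probably pull if that node were offered next. If this arm is $\epsilon_i$, it offers the node. Otherwise it skips the node without using a round.

Since $m\le T$, the path is exhausted within the horizon. Any remaining rounds have zero features. In every offered round, $\hat a(t)=\epsilon_i$.

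**(c) Two reward models.** Use this same context rule, with independent $\mathcal N(0,1)$ errors, under the two choices

$$\mathbb P_0:\ (f,\mu)=(0,\tfrac12),\qquad\mathbb P_1:\ (f,\mu)=(f_\epsilon,-\tfrac12).$$

In both cases $f$ is fixed before the interaction. Regard $\mathbb P_0$ and $\mathbb P_1$ as the joint laws of $\epsilon$ and the record of the offered rounds.

The mean reward of arm $a$ is $v_a/2$ under $\mathbb P_0$ and $f_\epsilon(z)-v_a/2$ under $\mathbb P_1$. By (11), the means of the pulled arm differ by

$$|f_\epsilon(z)-v_{a(t)}|\le\rho+2\theta\,\mathbf 1\{a(t)\ne\hat a(t)\}.$$

Only the reward distributions differ between the two processes. The chain rule for relative entropy and (3) give

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le T\rho^2+4\theta^2B\le\frac1{32}.$$

By Pinsker's inequality, the total variation distance is at most $1/8$.

**(d) Regret.** Let $A_\pm\in[0,m]$ count the pulls of arm $\pm$ in offered rounds. Under $\mathbb P_0$, the sign $\epsilon_i$ is independent of everything generated before node $i$ is examined. Each node is therefore offered with probability $1/2$, and $\mathbb E_0(A_++A_-)=m/2$.

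Arm $-$ has regret at least $\theta/2$ under $\mathbb P_0$, and arm $+$ has regret at least $\theta/2$ under $\mathbb P_1$. Consequently,

$$\mathbb E_0R(T)+\mathbb E_1R(T)\ge\frac\theta2\big(\mathbb E_0A_-+\mathbb E_1A_+\big)\ge\frac\theta2\Big(\frac m2-\frac m8\Big).$$

Some fixed $\epsilon$ and one of the two models give expected regret at least $3\theta m/32$. Together with (10), this proves the theorem. ∎

**Remark D.1.** When $B=0$, closure under shrinking is unnecessary. Omit the coloring and rescaling, and fix any $f_0\in\mathcal G$. Use features $b_\pm=(v_\pm-f_0(z))/2$ and the two models $(f_0,1)$ and $(f_\epsilon,-1)$. The means again differ by $|f_\epsilon(z)-v_{a(t)}|$, which is at most $\rho$ because $a(t)=\hat a(t)$. The gap between the arms is at least $\gamma/4$.

Theorem 5.2(i) also holds with the known baseline $f_0$, and the upper bounds never use shrinking. The deterministic statements of Theorem 6.1 thus hold for every nonempty class.

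## E Proofs of Theorem 5.2 and Proposition 5.3

### E.1 Proof of Theorem 5.2

We prove (ii) first. Replacing $\gamma$ by $\gamma/4$, we may assume $\gamma\le1/4$. Split the $2T$ interpolation points into pairs, one for each round. Put

$$\sigma=\min\Big\{\frac1{12\sqrt d},\ \frac1{16}\sqrt{\frac dB},\ \frac\gamma{\sqrt{8\log(256T)}}\Big\}.$$

**(a) An auxiliary Gaussian process.** Draw $\mu\sim\mathcal N(0,\sigma^2I_d)$. In round $t$, draw $z_t$ uniformly from its pair, independently of everything else.

Let $\hat b_t$ be the feature of $\hat a(t)$, and let $u_t=b_{a(t)}(t)-\hat b_t$. Let $\bar\mu_t$ be the posterior mean of $\mu$ given the previous rounds. Generate the reward by

$$\nu^\circ(t)=-\hat b_t^\top(\mu-\bar\mu_t),\qquad r(t)=\nu^\circ(t)+b_{a(t)}(t)^\top\mu+G_t,$$

with independent $G_t\sim\mathcal N(0,1/4)$.

Subtracting the known quantity $\hat b_t^\top\bar\mu_t$ from the reward leaves $u_t^\top\mu+G_t$. The posterior is therefore Gaussian, with covariance

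$$\Sigma_t=\Big(\sigma^{-2}I_d+4\sum_{i<t}u_iu_i^\top\Big)^{-1}.$$

By (3), $\mathbb E\sum_i\|u_i\|_2^2\le4B$. Also, $\sigma^2I_d-\Sigma_t\preceq4\sigma^4\sum_{i<t}u_iu_i^\top$. It follows that

$$\mathbb E\|\bar\mu_t\|_2^2=\mathbb E\operatorname{tr}(\sigma^2I_d-\Sigma_t)\le16\sigma^4B\le\sigma^2d/16.$$

The expected regret in each round is thus at least

$$\frac{\mathbb E\|\mu\|_1}{\sqrt d}-\mathbb E\|\bar\mu_t\|_2\ge\sigma\sqrt d\Big(\sqrt{2/\pi}-\frac14\Big)\ge\frac{\sigma\sqrt d}2.$$

**(b) Enforcing the bounds.** Let $E$ be the event that $\|\mu\|_2>1$ or $|\nu^\circ(t)|>\gamma/2$ for some $t$. Given the learner's observations, $\nu^\circ(t)$ is centered Gaussian with variance at most $\sigma^2$. Therefore

$$\mathbb P(E)\le\sigma^2d+2Te^{-\gamma^2/(8\sigma^2)}\le\frac1{64}.$$

Since $R(T)\le2T\|\mu\|_2$, the Cauchy–Schwarz inequality gives $\mathbb E[R(T)\mathbf 1_E]\le T\sigma\sqrt d/4$. Hence

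$$\mathbb E[R(T)\mathbf 1_{E^c}]\ge T\sigma\sqrt d/4.$$

Now run the process with baseline $\tilde\nu(t)$, obtained by clipping $\nu^\circ(t)$ to $[-\gamma/2,\gamma/2]$. Compute $\bar\mu_t$ by the same formula as before. The two processes agree outside $E$, and regret is nonnegative. So some fixed $\mu$ with $\|\mu\|_2\le1$ gives expected regret at least $T\sigma\sqrt d/4$ in the clipped process.

For this $\mu$, the baseline $\tilde\nu(t)$ is $\mathcal F_{t-1}$-measurable. Steps (a) and (b) remain valid with the covariates omitted, which proves the last assertion of the theorem.

**(c) Realizing the process with a fixed function.** Assign independent fair signs $\epsilon_z$ to the $2T$ points. Choose $f\in\mathcal G$ with $f(z)=\gamma\epsilon_z$ on these points.

Let $(z,z')$ be the pair for round $t$. Let $\tilde\nu_z$ and $\tilde\nu_{z'}$ be the values that $\tilde\nu(t)$ would take if the respective point were shown. Show $z$ with probability

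$$\frac12+\frac{\tilde\nu_z\epsilon_z-\tilde\nu_{z'}\epsilon_{z'}}{2\gamma},\tag{12}$$

and show $z'$ otherwise. This number lies in $[0,1]$.

The two signs have not been used before. Averaging over them, each point is shown with probability $1/2$, and

$$\mathbb E\big[f(z_t)\mid\mathcal F_{t-1}\big]=\tilde\nu(t).\tag{13}$$

It remains to match the reward distribution. Draw $G\sim\mathcal N(0,1/4)$, and independently draw a sign $\xi$ with conditional mean

$$\frac{f(z_t)-\tilde\nu(t)}{\mathbb E|G|}.$$

This is possible because $|f(z_t)-\tilde\nu(t)|\le3/8<\mathbb E|G|$. Put $Y=\xi|G|$ and

$$\eta(t)=Y-\big(f(z_t)-\tilde\nu(t)\big).$$

Conditionally on $f$ and the past, this error is centered. With $Y'$ a conditionally independent copy of $Y$, symmetrization and convexity give

$$\mathbb E e^{v\eta(t)}\le\mathbb E\cosh\big(v(Y-Y')\big)\le\mathbb E\cosh(2vY)=e^{v^2/2}\qquad(v\in\mathbb R).$$

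The environment therefore satisfies (2) for each fixed $f$.

Its reward is $\tilde\nu(t)+b_{a(t)}(t)^\top\mu+Y$. After averaging over $f$, identity (13) makes $\xi$ a fair sign given $\mathcal F_{t-1}$ and $a(t)$, so $Y\sim\mathcal N(0,1/4)$. The learner's observations have exactly the law of the clipped process. Some fixed $f$ thus gives expected regret at least $T\sigma\sqrt d/4$, which proves (ii).

**(d) Zero baseline.** Repeat (a) and (b) with $\hat b_t$ replaced by zero. Then $\nu^\circ=0$ and $\sum_i\|u_i\|_2^2\le T$. We may replace $B$ by $T/4$ and omit the last restriction on $\sigma$. This proves (i). ∎

### E.2 Proof of Proposition 5.3

One-way functions yield a pseudorandom family $F_k:\{0,1\}^n\to\{\pm1\}$ with keys $k\in\{0,1\}^n$ (Goldreich et al., 1986; Håstad et al., 1999). No polynomial-time oracle algorithm distinguishes a random member from a uniformly random function with non-negligible advantage.

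Let $\mathcal G_n=\{\alpha F_k:0\le\alpha\le1,\ k\in\{0,1\}^n\}$. Discretizing $\alpha$ and applying Lemma A.3(ii) gives $\operatorname{fat}(\gamma)\le n+\log_2(3/\gamma)$. Hence $K_T\le C\sqrt n$.

Use features $\pm1$, a uniform $\mu\in\{\pm1/4\}$, and $f=F_k/2$ for a uniform key. Let the rewards take values $\pm1$, with the means prescribed by (2). In each round, take a fresh pair of inputs. For each point $z$ of the pair, compute the algorithm's arm $a(z)\in\{\pm1\}$. Select the covariate by (12), with $\gamma=1/2$, $\epsilon_z=F_k(z)$ and $\tilde\nu_z=-\mu a(z)$.

If $F_k$ is replaced by a uniformly random function, (13) shows that every reward is a fair sign. The choice within each pair is also fair. The observations are then independent of $\mu$, and the algorithm pulls the wrong arm in half the rounds on average.

The experiment can be simulated in polynomial time with oracle access to the function. With $F_k$, the expected fraction of wrong pulls is therefore at least $2/5$ for large $n$. Each wrong pull costs $1/2$. ∎

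## F Proof of Theorem 6.1

Taking $\delta=1/T$ in Theorem 4.1 and using $R(T)\le2T$ gives

$$\mathcal R(T,B)\le C\Big(d\sqrt T\log T+\min\Big\{\frac{dT\log T}{\sqrt B},\ \sqrt{dT}\,K_T\log^2T\Big\}\Big).\tag{14}$$

**(i)** For any finite $p'>\max\{p,2\}$, we have $\operatorname{fat}(\gamma)=O(\gamma^{-p'})$, so $K_T=O(T^{1/2-1/p'})$. If $p=\infty$, use $K_T\le\sqrt T$. Inequality (14) now gives the upper bound on the exponent.

Theorem 5.2(i) gives the lower bound $1/2$. If $p>2$, fix $2<p'<p$. There is a sequence $\gamma\to0$ along which $\operatorname{fat}(\gamma)\ge\gamma^{-p'}$. At the horizons $T=\lceil\gamma^{-p'}\rceil$, Theorem 5.1 gives

$$\mathcal R(T,B)\ge\frac{cT}{\log^2T}\min\{T^{-1/p'},B^{-1/2}\}.$$

Set $B=T^\kappa$ or $B=0$, and let $p'$ increase to $p$.

**(ii)** If $\operatorname{fat}(\gamma)=\infty$ for some $\gamma$, Theorem 5.1 gives $\mathcal R(T,0)\ge c\gamma T$ for all large $T$.

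Otherwise, fix $J\ge1$ and put $\gamma=2^{-J}$. For $T\ge\gamma^{-2}$, run the cover rule with $\lambda=\gamma^2T$, $\delta=\gamma$ and $\zeta=0$. Then

$$\Lambda=d\log(1+\gamma^{-2})+2\log(2/\gamma)$$

does not depend on $T$. By Lemma A.3(i), the radius in Appendix C is $\beta=2\gamma\sqrt T+O(\sqrt{\log T})$, with a constant depending on $d$, $J$ and $\mathcal G$. Inequality (9) gives

$$\limsup_{T\to\infty}\mathcal R(T,0)/T\le8\gamma\sqrt{2\Lambda}+2\gamma.$$

The right side tends to zero as $J\to\infty$.

**(iii)** The upper bound follows from (14), since $K_n\le K_T$. Theorem 5.2(i) shows that the maximum is at least $c$.

Fix $\gamma\in(0,1]$ and put $n=\min\{T,\operatorname{fat}(\gamma)\}$. If $\gamma\sqrt n\le1$, the constant lower bound covers this value of $\gamma$. Otherwise $n\ge2$ and $\gamma>n^{-1/2}$, so Theorem 5.1 gives

$$\mathcal R(n,0)/\sqrt n\ge c\gamma\sqrt n/\log^2T.$$

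Taking the supremum over $\gamma$ completes the proof. ∎
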